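\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bary}{bar}

\begin{document}
\title{On the complexity of optimal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In optimal mixing, one plan must carry several measures to a common target at the least quadratic cost. We prove that the discrete problem with a free target is NP-complete already on the real line, although the barycenter problem that it extends is polynomial in every fixed dimension. In $\R^d$ we achieve relative error $\eps$ in time $\eps^{-d/2}$, up to a factor polynomial in the input size and $\log(1/\eps)$, and we show that the exponent $d/2$ is optimal under the Strong Exponential Time Hypothesis. For step densities on the line and a uniform target, we prove that computing the optimal cost is \#P-hard.
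\end{abstract}

\section{Introduction}

Much of the theory of optimal transport survives the addition of linear constraints (\cite{WZ}, \cite{Z}). The classical quadratic problem asks for the minimum of
\begin{equation}\label{cost}
\int |x-y|^2\,d\pi
\end{equation}
over the set $\Pi(\mu,\nu)$ of plans with marginals $\mu$ and $\nu$. On the real line it is solved by sorting. So is the barycenter problem \cite{AC}, in which measures $\mu_1,\dots,\mu_n$ are sent by separate plans to a target of our choice.

In the problem of optimal mixing, studied by Sokolov \cite{S}, all the measures must use the same conditional measures $\pi^x$. With $\mu=\frac1n\sum_i\mu_i$, one minimizes \eqref{cost} over
\[
\Pi(\vec\mu,\nu)=\Big\{\pi\in\Pi(\mu,\nu):\ \int\pi^x\,d\mu_i=\nu,\ 1\le i\le n\Big\},
\]
where the target $\nu$ is either fixed or free. For disjoint supports and a free target this is the barycenter problem. We ask whether the problem remains easy on the line, or in a fixed dimension, once the supports overlap. The answer is negative, and we determine the rate at which the problem can be approximated.

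In \cite{S}, the discrete problem with a free target is reduced to a linear program whose variables correspond to subsets of at most $n$ points of the support. A program of the same kind occurs in the work of Rassouli and G\"und\"uz on perfect privacy \cite{RG}. For simple densities $d\mu_i/d\mu$ on the line and a fixed target, \cite{S} also proposes an explicit greedy construction. Divol and Gaucher \cite{DG} study a related problem with two measures and show that its solutions for different thresholds need not be nested. The recent paper \cite{G} gives a neural solver for a relaxed problem. We are not aware of earlier lower bounds for mixing in a fixed dimension.

The closest results concern barycenters. Altschuler and Boix-Adser\`a proved that they can be computed exactly in polynomial time in every fixed dimension, for any number of measures \cite{AB1}, and that they are NP-hard when the dimension is part of the input \cite{AB2}.

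We use several ideas from optimization. Forcing integrality by a single concave square with geometric weights goes back to Pardalos and Vavasis \cite{PV} and Matsui \cite{M}. Our version must also spend only two equations on a digit of any size, lose almost no precision, and have solutions whose average is known in advance. Our algorithm combines a grid of mesh $\sqrt\eps$, as in \cite{V}, with the ellipsoid method, as in \cite{AB1}. The last section uses the parabolic shadow of the Klee--Minty cube \cite{GHOT}. That a long path of optimal vertices can solve a hard problem was shown in another setting in \cite{DS}.

In section 2, we show that every polytope arises from a mixing problem. In section 3, we prove that the discrete problem on the line is NP-complete, that the exponent of its running time must grow linearly in $n$ under the Exponential Time Hypothesis, and, unconditionally, that the linear program of \cite{S} has no reformulation of polynomial size. In section 4, we obtain the exponent $d/2$ and the matching conditional lower bound. In section 5, we show that the greedy construction can miss the optimum by any factor, and that the problem it addresses is \#P-hard.

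\section{Problem statements and the realization of polytopes}

Let $K(\vec\mu,\nu)$ be the infimum of \eqref{cost} over $\Pi(\vec\mu,\nu)$, and let $K(\vec\mu)=\inf_\nu K(\vec\mu,\nu)$. Put $\rho_i=d\mu_i/d\mu$. The measure $\int\pi^x\,d\mu_i$ is the second marginal of $\rho_i\pi$. Hence, as noted in \cite[Remark 2.5]{S}, a plan $\pi\in\Pi(\mu,\nu)$ is admissible exactly when
\begin{equation}\label{balance}
\int\rho_i\,d\pi^y=1\qquad\text{for all $i$ and $\nu$-a.e. }y.
\end{equation}

In the \emph{discrete problem} the measures are concentrated on a set $X\subset\R^d$ of $m$ points. Coordinates and weights are rational, and $L$ denotes the bit length of the input. Unless stated otherwise, $d$ is fixed and constants may depend on it. Write $\Pc(X)$ for the probability measures on $X$, and set
\[
P=\Big\{p\in\Pc(X):\int\rho_i\,dp=1,\ 1\le i\le n\Big\},
\]
\[
\bary(p)=\int x\,dp,\qquad \Var(p)=\int|x|^2\,dp-|\bary(p)|^2.
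\]
The $n$ equations imply that the total mass is $1$, so a vertex of the polytope $P$ has at most $n$ atoms. The supports of the vertices are the minimal subsets of \cite[Lemma 3.2]{S}. The next lemma restates the reduction given there.

\begin{lemma}\label{basic}
In the discrete problem, the cost of $\pi\in\Pi(\vec\mu,\nu)$ equals
\begin{equation}\label{expand}
\int|x|^2\,d\mu+\int\big(|y|^2-2\langle y,\bary(\pi^y)\rangle\big)\,d\nu .
\end{equation}
Moreover, with $v$ running over the vertices of $P$,
\begin{equation}\label{LP}
K(\vec\mu)=\min\Big\{\sum_v\theta_v\Var(v):\ \theta_v\ge0,\ \sum_v\theta_vv=\mu\Big\}.
\end{equation}
The minimum is the same if arbitrary finite families of points $v\in P$ are allowed.
\end{lemma}

\begin{proof}
Expanding the square gives \eqref{expand}, which is at least $\int\Var(\pi^y)\,d\nu$. By \eqref{balance}, $\pi^y\in P$ almost everywhere. Using a triangulation of $P$, write $\pi^y$ measurably as a convex combination of vertices. Since $\Var$ is concave, integration shows that the cost is at least the minimum in \eqref{LP}. Conversely, if $\mu=\sum\theta_vv$ with $v\in P$, then the plan $\sum\theta_v\,v\otimes\delta_{\bary(v)}$ satisfies \eqref{balance} and costs $\sum\theta_v\Var(v)$.
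\end{proof}

We now show that $P$, the point $\mu\in P$ and the map $\bary$ can all be prescribed.

\begin{lemma}\label{realize}
Let $\Sigma=\Pc(S_1)\times\dots\times\Pc(S_k)$, where the sets $S_j$ are finite. Let $Q\subset\Sigma$ be defined by $r$ affine equations and $q$ affine inequalities. Suppose that $\bar p\in Q$ has positive coordinates and satisfies the inequalities strictly, and let $t:\Sigma\to[-1,1]^d$ be affine. From such rational data one can construct in polynomial time
\[
n=k+r+2q+2d\quad\text{measures on}\quad m=\sum_j|S_j|+2q+2d\quad\text{points}
\]
and an affine bijection $\iota:Q\to P$ such that
\[
\iota(\bar p)=\mu,\qquad \bary(\iota(p))=t(p)\quad(p\in Q).
\]
The measures have a common support $X\subset\{|x|\le3d+1\}$, and $\frac12\le\rho_i\le\frac32$. For $d=1$ the set $X$ is an arithmetic progression.
\end{lemma}

\begin{proof}
Scale each inequality $\ell\ge0$ so that $\ell\le\frac12$ on $\Sigma$. Replace it by a new two-point factor and the equation stating that the measure on this factor is $(\ell,1-\ell)$. We may therefore assume that $q=0$.

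Let $D=3d+1$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Place the elements of the disjoint union of the $S_j$ at the interior points of an equal subdivision of $[-D\mathbf e_1,D\mathbf e_1]$. Let $X$ consist of these points and the points $\pm D\mathbf e_l$. For $p\in Q$ put
\[
\hat p=\frac1k\sum_jp_j,\qquad \zeta(p)=\frac13\Big(t(p)-\frac{\bary(\hat p)}D\Big)\in\Big[-\frac23,\frac23\Big]^d,
\]
\[
\iota(p)=\frac1D\,\hat p+\frac3D\sum_{l=1}^d\Big(\frac{1+\zeta_l(p)}2\,\delta_{D\mathbf e_l}+\frac{1-\zeta_l(p)}2\,\delta_{-D\mathbf e_l}\Big).
\]
This is a probability measure with barycenter $t(p)$. The map $\iota$ is affine and injective, and $\mu:=\iota(\bar p)$ charges every point of $X$.

Inside $\Pc(X)$, the set $\iota(Q)$ is described by $n-1$ affine equations. Of these, $k+d-1$ fix the masses of the sets $S_j$ and $\{\pm D\mathbf e_l\}$, another $r$ come from $Q$, and the last $d$ define $\zeta$. Write them as $\int f_i\,dp=0$, $1\le i<n$. Put $f_n=-\sum_{i<n}f_i$ and
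\[
\rho_i=1+\frac{f_i}{1+2\max_j\|f_j\|_\infty},\qquad \mu_i=\rho_i\mu .
\]
The $\mu_i$ are probability measures with average $\mu$, and $P=\iota(Q)$.
\end{proof}

\begin{remark}
Let $\Lambda$ be affine on $Q$, and put
\[
F=\Lambda-|t|^2,\qquad \tau(p)=\int|x|^2\,d\iota(p)-\Lambda(p).
\]
Then $\Var\circ\,\iota=\tau+F$, and $\tau$ is affine. For every $p\in Q$, Lemma \ref{basic} gives
\begin{equation}\label{envelope}
K\big(\rho_1\iota(p),\dots,\rho_n\iota(p)\big)=\tau(p)+\min_{\E\mathbf p=p}\E F(\mathbf p),
\end{equation}
where $\mathbf p$ runs over random points of $Q$ with finitely many values.
\end{remark}

The last lemma of this section carries lower bounds over to atomless measures.

\begin{lemma}\label{steps}
Let $d=1$, and suppose that the intervals $[x-\eta,x+\eta]$, $x\in X$, are disjoint. Let $\mu_i^\eta$ be obtained by spreading each atom of $\mu_i$ uniformly over its interval. Then, for every $\nu$ with finite second moment,
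\[
\big|K(\vec\mu^{\,\eta},\nu)^{1/2}-K(\vec\mu,\nu)^{1/2}\big|\le\eta .
\]
\end{lemma}

\begin{proof}
On the interval around $x$, the density $d\mu_i^\eta/d\mu^\eta$ equals $\rho_i(x)$. Hence \eqref{balance} is preserved both by spreading the first coordinate of a plan and by collapsing it to the centers. Each operation moves this coordinate by at most $\eta$, so Minkowski's inequality applies.
\end{proof}

\section{The hardness of the discrete problem on the line}

In this section we choose $Q$ so that one barycenter stores many digits, and $F$ vanishes only when none of the digits is random. Fix an integer $B\ge2$, and put
\[
R=5B+1,\qquad S=\{\pm5,\pm10,\dots,\pm5B\}\times\{-1,1\}.
\]
For $(e,\sigma)\in S$ we call $e$ the \emph{digit} and $|e|/5\in\{1,\dots,B\}$ the \emph{letter}. We also set $u=e+\sigma\in[-R,R]$.

\begin{definition}
A \emph{chain} of length $h$ is a point $p=(p_1,\dots,p_h)\in\Pc(S)^h$ such that
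\[
\int\sigma\,dp_j=\frac1R\int u\,dp_{j+1}\quad(1\le j<h),\qquad \int\sigma\,dp_h=0.
\]
Its \emph{value} is $t(p)=\frac1R\int u\,dp_1$. We write $w_j$ for the law of the letter under $p_j$, and put $\beta_j=1-\sum_aw_j(a)^2$.
\end{definition}

\begin{lemma}\label{chain}
Let $\Lambda(p)=\sum_{j=1}^hR^{-2j}\big(\int u^2\,dp_j-1\big)$.

1) Every chain satisfies $\Lambda-t^2\ge2R^{-2h}\sum_j\beta_j$.

2) For any letters $a_1,\dots,a_h$ there is a random chain $\mathbf p$ with finitely many values for which always $\Lambda=t^2$ and $w_j=\delta_{a_j}$, and for which $\E\mathbf p_j$ is uniform on the four elements of $S$ with letter $a_j$.
\end{lemma}

\begin{proof}
Put $z_0=t(p)$ and $z_j=\int\sigma\,dp_j$. Then $\int u\,dp_j=Rz_{j-1}$ and $z_h=0$. The variance of $u$ under $p_j$ minus the variance of $\sigma$ equals
\[
V_j=\int u^2\,dp_j-1-R^2z_{j-1}^2+z_j^2 .
\]
With the weights $R^{-2j}$ the squares telescope:
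\begin{equation}\label{telescope}
\Lambda(p)-t(p)^2=\sum_{j=1}^hR^{-2j}V_j .
\end{equation}
For two independent samples from $p_j$ we have
\[
V_j=\tfrac12\,\E\big[(u-u')^2-(\sigma-\sigma')^2\big].
\]
The bracket is zero if $e=e'$, and at least $9-4=5$ otherwise. The letters of the samples differ with probability $\beta_j$, so $V_j\ge2\beta_j$. This proves 1).

For 2), take $e_j=\pm5a_j$ with independent uniform signs. Define $z_h=0$ and $z_{j-1}=(e_j+z_j)/R$, so that $|z_j|\le1$. Let $\mathbf p_j$ give mass $(1\pm z_j)/2$ to $(e_j,\pm1)$. This is a chain with all $V_j=0$. The variable $z_j$ is a linear combination of $e_{j+1},\dots,e_h$. It therefore has mean zero and is independent of $e_j$, which gives the stated form of $\E\mathbf p_j$.
\end{proof}

\begin{definition}
A \emph{system} is a list of rational affine functions
\[
\ell_1,\dots,\ell_q:\ \Pc(\{1,\dots,B\})^k\times[0,1]^r\to[-1,1],
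\]
given by all their coefficients. We identify a word $a\in\{1,\dots,B\}^k$ with a tuple of Dirac measures. The system is \emph{solvable} if $\min_i\ell_i(a,\xi)\ge0$ for some word $a$ and some $\xi\in[0,1]^r$. For $\gamma>0$, it is \emph{$\gamma$-unsolvable} if $\min_i\ell_i(a,\xi)\le-\gamma$ for all such $a$ and $\xi$.
\end{definition}

\begin{proposition}\label{reduction}
Let $h=\lceil(k+1)/d\rceil$. From a system one can construct in polynomial time a rational number $\tau$ and $n=2dh+r+2q+2d$ measures on $\R^d$, with the properties listed in Lemma \ref{realize}, such that:

1) if the system is solvable, then $K(\vec\mu)=\tau$;

2) if it is $\gamma$-unsolvable, then $K(\vec\mu)\ge\tau+\gamma B^{-1}R^{-2h}$.
\end{proposition}

\begin{proof}
Take $d$ chains of length $h$, and renumber their components as $p_0,\dots,p_{dh-1}$. Put $w=(w_1,\dots,w_k)$ and $s=w_0(1)$. The number $s$ serves as a switch that turns the system on. Let $Q$ consist of the $d$ chains and a vector $\xi\in[0,1]^r$, subject to
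\begin{equation}\label{switch}
\ell_i(w,\xi)+3(1-s)\ge0,\qquad 1\le i\le q.
\end{equation}
We regard each coordinate of $\xi$ as a measure on two points. Let $t$ be the vector of values of the chains, and let $\Lambda$ be the sum of their functions from Lemma \ref{chain}. Then
\begin{equation}\label{penalty}
F=\Lambda-|t|^2\ge2R^{-2h}\sum_{j=0}^k\beta_j\ge0 .
\end{equation}
Let $\bar p$ be the point at which all $p_j$ are uniform and all coordinates of $\xi$ equal $\frac12$. It satisfies the chain equations. Since $s=1/B$ there, it satisfies \eqref{switch} strictly. Apply Lemma \ref{realize} and put $\tau=\tau(\bar p)$. By \eqref{envelope}, $K(\vec\mu)-\tau$ is the least value of $\E F(\mathbf p)$ subject to $\E\mathbf p=\bar p$.

Suppose that $(a,\xi^*)$ solves the system. Put $a_0=1$, and $a_j=1$ for $j>k$. Choose $c$ uniformly modulo $B$ and shift all $dh$ letters cyclically by $c$. Given $c$, take the random chains of Lemma \ref{chain} with the shifted letters. Set $\xi=\xi^*$ if $c=0$, and otherwise set
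\[
\xi_l=\frac{B/2-\xi_l^*}{B-1}\in[0,1].
\]
For $c=0$ the inequalities \eqref{switch} hold by assumption. For $c\ne0$ they hold because $s=0$. Each letter is uniform and each $\xi_l$ has mean $\frac12$, so this random point has mean $\bar p$. Since $F$ vanishes on it, 1) follows.

Suppose now that the system is $\gamma$-unsolvable, and take any point of $Q$. Let $a_j$ be a most likely letter under $w_j$, so that $1-w_j(a_j)\le\beta_j$. Choose $i$ with $\ell_i(a,\xi)\le-\gamma$. The number $\ell_i(w,\xi)$ is the mean of $\ell_i(\cdot,\xi)$ at a random word with law $w_1\otimes\dots\otimes w_k$. This word differs from $a$ with probability at most $\sum_{j=1}^k\beta_j$. Hence \eqref{switch} gives
\[
\gamma\le2\sum_{j=1}^k\beta_j+3(1-s).
\]
Multiply by $s$ and use $s\le1$ and $2s(1-s)\le\beta_0$. We obtain $\gamma s\le2\sum_{j=0}^k\beta_j$. By \eqref{penalty}, $F\ge\gamma R^{-2h}s$ on $Q$. Finally, $\E s=1/B$ whenever $\E\mathbf p=\bar p$, which proves 2).
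\end{proof}

By a \emph{formula} we mean a binary tree of AND and OR nodes whose leaves are Boolean variables or their negations.

\begin{lemma}\label{formula}
Consider a formula with $N$ variables and $G$ nodes, and let $B$ be a power of two with $B^k\ge2^N$. In time polynomial in $B,k,G$ one can construct a system that is solvable if the formula is satisfiable, and $\frac1{2G+2}$-unsolvable otherwise.
\end{lemma}

\begin{proof}
Let each letter encode the values of $\log_2B$ variables. For a literal whose variable is encoded by the $j$th letter, let $\lambda(w)$ be the $w_j$-probability that the literal is true. Introduce a coordinate $\xi_v$ for each node $v$, and denote the children of $v$ by $v',v''$. The system consists of the following functions, each divided by two:
\[
\begin{array}{ll}
\lambda(w)-\xi_v&\text{for a leaf},\\
\xi_{v'}-\xi_v\ \text{ and }\ \xi_{v''}-\xi_v&\text{for an AND node},\\
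\xi_{v'}+\xi_{v''}-\xi_v&\text{for an OR node},\\
\xi_v-1&\text{in addition, for the root}.
\end{array}
\]
A satisfying assignment, together with the truth values of the nodes, solves the system.

Let $\gamma=1/(2G+2)$, and suppose that all $\ell_i(a,\xi)>-\gamma$ for a word $a$ that makes the formula false. By induction from the leaves, a false node $v$ whose subtree has $G_v$ nodes satisfies $\xi_v<2\gamma G_v$. At the root this gives $1-2\gamma<2\gamma G$, a contradiction.
\end{proof}

\begin{theorem}\label{NP}
Given discrete measures $\mu_1,\dots,\mu_n$ on $\R$ and a rational $\tau$, it is NP-complete to decide whether $K(\vec\mu)\le\tau$. This remains true when the common support is an arithmetic progression and $\frac12\le d\mu_i/d\mu\le\frac32$.
\end{theorem}

\begin{proof}
A basic optimal solution of \eqref{LP} uses at most $m$ vertices. By Cramer's rule, these vertices and their weights have polynomial bit length. They form a certificate, so the problem is in NP. Hardness follows from Lemma \ref{formula} and Proposition \ref{reduction} with $B=2$, $k=N$ and $d=1$.
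\end{proof}

\begin{remark}
The certificate also works when $d$ is part of the input. Hence this decision problem in arbitrary dimension reduces in polynomial time to the same problem on the line.
\end{remark}

The program \eqref{LP} has at most $m^n$ variables, so it is solved in time $L^{O(n)}$. The order of this exponent is the right one under the Exponential Time Hypothesis (ETH). The hypothesis states that, for some $c>0$, 3-SAT with $N$ variables has no algorithm with running time $O(2^{cN})$.

\begin{theorem}
Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $n$, no algorithm computes $K(\vec\mu)$ for $n$ discrete measures on $\R$ in time $O(L^{cn})$.
\end{theorem}

\begin{proof}
The Subset Sum problem asks whether some of the positive integers $b_1,\dots,b_N$ add up to $T$. Let $I$ be the length of its input. The standard reduction from 3-SAT uses two integers for each variable and each clause. By the sparsification lemma \cite{IPZ}, ETH therefore gives $c_0>0$ for which Subset Sum cannot be solved in time $2^{c_0N}I^{O(1)}$.

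Let $k=\lfloor(n-8)/2\rfloor$, which is at least $n/3$ for large $n$. Split the integers into $k$ groups of size $\lceil N/k\rceil$, padding with zeros. Let a letter encode a subset of a group, so that $B=2^{\lceil N/k\rceil}$. Let $A(w)$ be the expected total of the chosen subsets, and put
\[
\gamma=\Big(T+\sum_ib_i\Big)^{-1},\qquad \ell_1=\gamma(A-T),\qquad \ell_2=-\ell_1 .
\]
This system has $r=0$ and $q=2$. It is solvable if the answer is positive, and $\gamma$-unsolvable otherwise.

Proposition \ref{reduction} produces $2k+8$ measures in time $O((BI)^{C})$, with an absolute constant $C$. If $n$ is odd, add $\mu$ as one more measure, which changes neither the average nor $P$. For $cn\ge1$, an algorithm as in the statement would solve Subset Sum in time $2^{3cCN}I^{O(1)}$. It suffices to take $c=c_0/(3C)$.
\end{proof}

Once $X$ and the densities $\rho_i$ are fixed, $\mu$ enters \eqref{LP} only through the right-hand side. We show that no small program has this property. Recall that the correlation polytope is the convex hull of the vectors $(b_ib_j)_{i\le j}$, $b\in\{0,1\}^N$. Any polyhedron that maps affinely onto it needs at least $(3/2)^N$ inequalities in its description \cite{KW}. An exponential bound was first proved in \cite{F}.

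\begin{theorem}
For every $N\ge2$ there are a set $X\subset\R$ of $m=O(N^2)$ points and $n=O(N^2)$ densities $\rho_i$ on it with the following property. If a matrix $A$, a vector $c$ and an affine map $b$ satisfy
\[
K(\rho_1\mu,\dots,\rho_n\mu)=\min\{\langle c,\theta\rangle:\ A\theta\le b(\mu)\}\qquad\text{for all }\mu\in P,
\]
then $A$ has at least $(3/2)^N-m-1$ rows.
\end{theorem}

\begin{proof}
Take $B=2$ and one chain whose components are indexed by the pairs $1\le i\le j\le N$. Let $\omega_{ij}$ be the probability of the letter $1$ in the component $(i,j)$. Define $Q$ by the chain equations and by
\[
\omega_{ij}\le\omega_{ii},\qquad \omega_{ij}\le\omega_{jj},\qquad \omega_{ij}\ge\omega_{ii}+\omega_{jj}-1\qquad(i<j).
\]
Apply Lemma \ref{realize} at the point with $\omega_{ii}=\frac12$ and $\omega_{ij}=\frac14$ whose components are uniform given the letter.

By Lemma \ref{chain}, $F\ge0$ on $Q$, and the vectors $\omega$ at the zeros of $F$ are exactly the $0$--$1$ solutions of these inequalities. These are the $0$--$1$ vectors with $\omega_{ij}=\omega_{ii}\omega_{jj}$. By \eqref{envelope}, the cost at $\iota(p)$ is at most $\tau(p)$ exactly when $p$ is a convex combination of zeros of $F$. Hence the polyhedron
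\[
\{(\mu,\theta):\ \mu\in P,\ A\theta\le b(\mu),\ \langle c,\theta\rangle\le\tau(\iota^{-1}\mu)\}
\]
maps affinely onto the correlation polytope. Apart from the rows of $A$, its description has $m+1$ inequalities.
\end{proof}

\section{The exponent of approximation}

In this section we determine how the running time depends on the relative error $\eps\in(0,1)$, which we take to be a power of two. We first construct a set of possible mixing points that does not depend on the densities.

\begin{lemma}\label{net}
There is an explicit set $Y\subset\mathbb Q^d$ of $O\big(m\,\eps^{-d/2}(L+\log\frac1\eps)\big)$ points such that every $p\in\Pc(X)$ satisfies
\[
\min_{y\in Y}\int|x-y|^2\,dp\le(1+\eps)\Var(p).
\]
\end{lemma}

\begin{proof}
We may assume that $m\ge2$. Let $\Delta$ and $D$ be the least and the greatest distance between distinct points of $X$, and let $M=\lceil\sqrt{d/\eps}\,\rceil$. Let $Y$ be the union of the grids
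\[
x+\frac rM\{-2M,\dots,2M\}^d,
\]
where $x\in X$ and $r$ is a power of two in $[\eps\Delta/4,D]$. In particular, $X\subset Y$.

We need $y\in Y$ with $|y-\bary(p)|^2\le\eps\Var(p)$. Let $x_0\in X$ be nearest to $\bary(p)$, at distance $a$. Then $\Var(p)\ge a^2$. If $a>\eps\Delta/2$, choose $r$ with $r\le a<2r$. The corresponding grid around $x_0$ has a point within $\sqrt d\,r/(2M)\le\sqrt\eps\,a$ of $\bary(p)$. If $a\le\eps\Delta/2$, then
\[
\Var(p)=\int|x-x_0|^2\,dp-a^2\ge\Delta\int|x-x_0|\,dp-a^2\ge a(\Delta-a)\ge a^2/\eps,
\]
and we take $y=x_0$.
\end{proof}

We need the following form of the ellipsoid method, see \cite[Theorem 6.4.9 and Lemma 6.5.15]{GLS}.

\begin{theorem}[Gr\"otschel, Lov\'asz, Schrijver]\label{ellipsoid}
Consider finitely many rational inequalities $\langle a_j,\phi\rangle\le b_j$ in $\R^m$, each of bit length at most $M$. Suppose that an oracle, given $\phi$, either confirms all of them or returns one that is violated. If the program
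\[
\min\Big\{\sum_j\theta_jb_j:\ \theta_j\ge0,\ \sum_j\theta_ja_j=\mu\Big\}
\]
has an optimal solution, then one can be found in oracle-polynomial time in $m$, $M$ and the bit length of $\mu$. It uses only inequalities returned by the oracle.
\end{theorem}

\begin{theorem}\label{upper}
For any number of discrete measures on $\R^d$, a mixing plan of cost at most $(1+\eps)K(\vec\mu)$ can be found in time $\eps^{-d/2}\big(L+\log\frac1\eps\big)^{O(1)}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{ellipsoid} to the inequalities
\[
\int\phi\,dv\le\int|x-y|^2\,dv,\qquad v\text{ a vertex of }P,\quad y\in Y .
\]
Each has bit length polynomial in $L+\log\frac1\eps$. To answer a query $\phi$, find for every $y\in Y$ a vertex of $P$ that minimizes $\int(|x-y|^2-\phi)\,dp$. This takes $|Y|$ linear programs of polynomial size, and the number of queries is polynomial.

An optimal solution $\theta$ gives the admissible plan $\sum\theta_{v,y}\,v\otimes\delta_y$. Applying Lemma \ref{net} to each vertex in \eqref{LP}, we see that its cost is at most $(1+\eps)K(\vec\mu)$.
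\end{proof}

The Strong Exponential Time Hypothesis (SETH, see \cite{IP}) states that for every $c<1$ there is $j$ such that $j$-SAT with $N$ variables cannot be solved in time $O(2^{cN})$.

\begin{theorem}\label{lower}
Let $d\ge1$ and $\alpha>0$. Suppose that, for discrete measures on $\R^d$, a number between $K(\vec\mu)$ and $(1+\eps)K(\vec\mu)$ can be computed in time $\eps^{-\alpha}L^{O(1)}$. Then satisfiability of formulas with $N$ variables and $G$ nodes can be decided in time
\[
2^{2\alpha N/d+O(\sqrt N)}\,G^{O(1)} .
\]
Consequently, under SETH the infimum of such $\alpha$ equals $d/2$ in every dimension $d$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{formula} and Proposition \ref{reduction} with $k=\lceil\sqrt N\rceil$ and $B=2^k$. The instance is built in time $2^{O(\sqrt N)}G^{O(1)}$. Since $R\le2^{k+3}$ and $h\le(k+1)/d+1$, the gap $\Gamma$ between the two cases satisfies
\[
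\Gamma^{-1}=(2G+2)\,B\,R^{2h}\le G\cdot2^{2N/d+O(\sqrt N)} .
\]
Also $K(\vec\mu)\le\int|x|^2\,d\mu\le(3d+1)^2$. Let $\eps$ be the largest power of two with $\eps(3d+1)^2\le\Gamma/2$. The computed number is at most $\tau+\Gamma/2$ for a satisfiable formula, and at least $\tau+\Gamma$ otherwise. This proves the first claim.

An instance of $j$-SAT without repeated clauses is a formula of size $O(N^j)$, so $\alpha<d/2$ contradicts SETH. Every $\alpha>d/2$ is achieved by Theorem \ref{upper}.
\end{proof}

\section{The problem with a fixed target on the line}

If the sources and a fixed target are all finitely supported, mixing is a linear program of polynomial size \cite[Section 3]{S}. In this section the target is atomless. The densities $\rho_i$ are constant on each of finitely many disjoint closed intervals whose union is the support of $\mu$. For such data, \cite[Theorem 5.8 and Proposition 5.9]{S} state that the optimal plan is given by a map and that its barycentric function $y\mapsto\bary(\pi^y)$ is non-decreasing. The closing paragraph of \cite{S} proposes to build the plan by always taking the least available barycenter. We read this rule as follows.

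\begin{definition}
A plan $\pi\in\Pi(\vec\mu,\nu)$ is \emph{greedy} if, for $\nu$-a.e. $y$, the measure $\pi^y$ has the least barycenter among the probability measures $p$ that satisfy $\int\rho_i\,dp=1$ for all $i$ and are concentrated on the support of the unspent mass $\pi(\,\cdot\times[y,\infty))$.
\end{definition}

\begin{proposition}\label{greedy}
For every $\delta\in(0,\frac14]$ there are two measures with step densities on the same four intervals, and an atomless $\nu$, such that $K(\vec\mu,\nu)\le11\delta$, while greedy plans exist and all cost at least $\frac1{16}$.
\end{proposition}

\begin{proof}
On $X=\{0,1,2,3\}$ put
\[
\mu=\frac{(\delta,\delta,1,1)}{2+2\delta},\qquad f=\frac{(1,-1,\delta,-\delta)}2,\qquad \mu_{1,2}=(1\pm f)\mu .
\]
The map that sends $\{1,2\}$ to $2$ and $\{0,3\}$ to $3$ is admissible and costs at most $5\delta$. Its target is $\frac12(\delta_2+\delta_3)$. Now spread the sources over the intervals $I_x=[x-\delta,x+\delta]$, and let $\nu$ be uniform on $I_2\cup I_3$. Spreading both coordinates of the plan independently, we get $K\le(\sqrt{5\delta}+2\delta)^2\le11\delta$.

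The vertices of the discrete polytope $P$ are supported on $\{0,1\}$, $\{1,2\}$, $\{0,3\}$ and $\{2,3\}$. Their barycenters are
\[
\frac12,\qquad\frac{2+\delta}{1+\delta},\qquad\frac3{1+\delta},\qquad\frac52 .
\]
Every probability measure on the intervals with $\int f\,dp=0$ is thus a mixture of four such measures on the corresponding pairs of intervals. The first has barycenter at most $\frac34$, and the others have barycenters at least $\frac32$.

Hence, as long as both $I_0$ and $I_1$ carry unspent mass, a greedy $\pi^y$ gives mass $\frac12$ to each of them. They have equal masses, so they run out together. After that, \eqref{balance} forces $\pi^y(I_2)=\pi^y(I_3)=\frac12$. In both stages the two intervals are at distance at least $\frac12$, so $\Var(\pi^y)\ge\frac1{16}$. Finally, the plan that spends $I_0,I_1$ from left to right, and then $I_2,I_3$ in the same way, is greedy.
\end{proof}

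The greedy plan just described is given by a map and has an increasing barycentric function, so these two properties do not imply optimality. We now show that the difficulty lies in the problem itself. From here on, $\nu$ is the uniform distribution on $[-1,1]$. With the convention $z_N=0$, consider the Klee--Minty cube
\[
Z=\big\{(z_0,\dots,z_{N-1}):\ \lambda_j^\pm(z)\ge0,\ 1\le j\le N\big\},\qquad \lambda_j^\pm(z)=\frac{1+z_j}4\pm\frac{z_{j-1}}2 .
\]
The next lemma is a variant of the computation in \cite{GHOT}.

\begin{lemma}\label{cube}
We have $Z\subset[-1,1]^N$ and $\lambda_j^\pm\le1$ on $Z$. Moreover:

1) The vertices of $Z$ correspond to the sign vectors $\sigma\in\{+,-\}^N$. At the vertex $\sigma$ we have $\lambda_j^{-\sigma_j}=0$ and $\lambda_j^{\sigma_j}\ge2^{-N}$.

2) The coordinate $z_0$ maps the vertices bijectively onto the midpoints of the $2^N$ equal cells of $[-1,1]$. The average of the vertices is $0$.

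3) At every vertex, $z_0^2$ equals $\Lambda(z):=\sum_{j=1}^N4^{-j}(1+2z_j)$.
\end{lemma}

\begin{proof}
The inequalities say that $|z_{j-1}|\le(1+z_j)/2$. Backward induction gives $|z_j|\le1-2^{j-N}$, and hence $2^{-N}\le\lambda_j^++\lambda_j^-\le1$. At most one inequality of each pair can be tight, so at a vertex exactly one is. The vertices are therefore given by
\[
z_{j-1}=\sigma_j\,\frac{1+z_j}2,
\]
which proves 1). The maps $z\mapsto\pm(1+z)/2$ send $[-1,1]$ affinely onto its two halves. By induction, for uniform signs $z_j$ is uniform on the midpoints of $2^{N-j}$ equal cells. This gives 2). Iterating $z_{j-1}^2=(1+2z_j+z_j^2)/4$ gives 3).
\end{proof}

\begin{theorem}\label{sharpP}
Let $\nu$ be uniform on $[-1,1]$. Given measures $\mu_1,\dots,\mu_n$ on $\R$ with rational step densities and a common support, and an integer $M$ in unary, it is \#P-hard under Turing reductions to compute $K(\vec\mu,\nu)$ with error at most $2^{-M}$. The same holds for discrete measures $\mu_i$.
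\end{theorem}

\begin{proof}
Take a conjunction of clauses in $N\ge2$ variables, each with one to three literals. Computing the number $H$ of its satisfying assignments is \#P-complete \cite{Va}. By binary search, it suffices to decide whether $H>A$ for a given integer $0\le A<2^N$.

Identify assignments with the vertices of $Z$, and the two literals of the $j$th variable with $\lambda_j^\pm$. For a clause $C$, let $\lambda_C$ be the sum of the functions of its literals. Put
\[
Q=\{(z,s)\in Z\times[0,1]:\ 2^{-N}s\le\lambda_C(z)\text{ for every clause }C\},
\]
\[
t=z_0,\qquad \bar p=(0,\bar s),\qquad \bar s=(A+\tfrac12)2^{-N}.
\]
Regard each coordinate $z_j\in[-1,1]$ and $s\in[0,1]$ as a measure on two points. All inequalities are strict at $\bar p$, because $\lambda_j^\pm(0)=\frac14$ and $0<\bar s<1$. Lemma \ref{realize} gives discrete measures on $[-4,4]$. Their admissible plans correspond to the measurable maps $y\mapsto(z(y),s(y))\in Q$ with $\nu$-mean $\bar p$.

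Write $z(y)=\sum_v\theta_v(y)v$ measurably as a convex combination of the vertices of $Z$. Let $v(y)$ be the vertex whose cell contains $y$. By Lemma \ref{cube},
\[
y^2-2yz_0(y)+\Lambda(z(y))=\sum_v\theta_v(y)(y-v_0)^2 .
\]
The mean of $\Lambda(z(y))$ is $\Lambda(0)$, and the mean of $(y-v_0(y))^2$ is $4^{-N}/3$. Put $\tau=\int x^2\,d\mu-\Lambda(0)+4^{-N}/3$. By \eqref{expand}, the cost of the plan is
\begin{equation}\label{excess}
\tau+\int\sum_v\theta_v(y)\big[(y-v_0)^2-(y-v_0(y))^2\big]\,d\nu ,
\end{equation}
and every bracket is non-negative.

Suppose that $H>A$. Take $z(y)=v(y)$. Let $s(y)=(A+\frac12)/H$ on the cells of satisfying assignments, and $s(y)=0$ elsewhere. By Lemma \ref{cube}, this map takes values in $Q$ and has mean $\bar p$. Hence $K(\vec\mu,\nu)=\tau$.

Suppose that $H\le A$. For any admissible plan put $\omega(y)=1-\theta_{v(y)}(y)$. If $v(y)$ violates a clause $C$, then $\lambda_C(v(y))=0$, and so $2^{-N}s(y)\le\lambda_C(z(y))\le3\omega(y)$. Therefore
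\[
\bar s\le A\,2^{-N}+3\cdot2^N\int\omega\,d\nu,\qquad\text{that is,}\qquad\int\omega\,d\nu\ge\kappa:=\frac{4^{-N}}6 .
\]
The cells have length $l=2^{1-N}$. The points within $\kappa l/4$ of an end of their cell form a set of measure $\kappa/2$. For every other $y$ and every $v\ne v(y)$, the bracket in \eqref{excess} is at least
\[
\Big(\frac l2+\frac{\kappa l}4\Big)^2-\Big(\frac l2-\frac{\kappa l}4\Big)^2=\frac{\kappa l^2}2 .
\]
Hence $K(\vec\mu,\nu)\ge\tau+\kappa^2l^2/4=\tau+64^{-N}/36$.

An error of $2^{-M}$ with $M=6N+9$ separates the two cases. To pass to step densities, apply Lemma \ref{steps} with $\eta=2^{-M}/(11m)$. The intervals are disjoint. Since $K(\vec\mu,\nu)\le25$, the optimal cost changes by at most $11\eta\le2^{-M}$, and the two cases remain separated.
\end{proof}

\begin{remark}
Take $Q=Z$ and $\bar p=0$ in this proof. Then \eqref{excess} shows that the optimal plan is unique and is given by $z(y)=v(y)$. We obtain $5N+2$ measures on $6N+2$ equally spaced points whose optimal barycentric function takes $2^N$ different values.
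\end{remark}

Thus, by Proposition \ref{greedy} the greedy rule fails already for two measures, and by Theorem \ref{sharpP} no other construction yields the optimal cost for simple densities on the line in polynomial time, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

\end{document}
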